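# Continuous maximal covering with interconnected facilities is as hard as convex quadratically constrained programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact complexity of the continuous maximal covering location problem in which the facilities must be linked, within a given distance, along the edges of a given graph. This problem can be written as a mixed-binary convex quadratic system, and we prove the converse. Every such system with $q$ binary variables can be turned, in polynomial time, into an equivalent planar Euclidean instance with $q+3$ demand points and with all weights and radii equal to one. Three demand points are therefore enough to make the problem equivalent to convex quadratic feasibility, and PosSLP-hard. They also give instances with $p$ facilities whose unique optimal solution is rational and has $2^{\Omega(p^{1/3})}$ digits. The main tool is a fixed network that squares a number exactly, although all its constraints are upper bounds on distances.

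## 1. Introduction

In the maximal covering location problem of Church and ReVelle [7], $p$ facilities are placed so that the largest possible demand lies within reach of one of them. When the facilities may be anywhere in the plane, the problem is still combinatorial. Church [6] showed that it suffices to consider the demand points and the intersections of their coverage circles.

Blanco and Gázquez [5] introduced the continuous Maximal Covering Location Problem with Interconnected Facilities (MCLPIF). Here the facilities are the nodes of a graph, and adjacent facilities must be at distance at most $r$. They proved NP-hardness and gave a mixed-integer conic formulation. Since the positions can be approximated efficiently once the allocation of the demand is known, they then set out to eliminate the continuous variables. They also noticed that Church's candidate points no longer suffice. In their Example 4, two facilities are pinned by the points they cover, and two taut links force a third one to their midpoint.

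In this paper we ask how far this forcing can go, that is, how much computation can be hidden in the positions of interconnected facilities. The answer is that the planar MCLPIF encodes every mixed-binary system of convex quadratic inequalities (Theorem 12). The encoding uses three demand points, plus one for each binary variable. This determines the complexity of the MCLPIF up to polynomial-time reductions, both in general and for each fixed number of demand points. As far as we know, the only previous lower bound for exact solution is the NP-hardness in [5], which comes from the allocation and says nothing when the number of demand points is fixed.

Distance constraints between facilities are classical, and on tree networks their consistency reduces to shortest paths [9]. In the plane, the closest results concern linkages with rigid bars. These can trace arbitrary algebraic curves [10, 11], and their realizability is complete for the existential theory of the reals [1, 15]. Those constructions depend on the nonconvex constraint imposed by a bar, whereas our links can only pull. On the convex side, Tarasov and Vyalyi [16] reduced the comparison of arithmetic circuits, now called PosSLP [2], to semidefinite feasibility. Solutions of exponential size for general quadratic systems are discussed in [4]. Both works use exact linear equations between variables, which the MCLPIF does not provide.

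We borrow three ideas: the antiparallelogram and kite linkages used by Kempe [11], Connelly's energy argument for spider webs [8], and the simulation of arithmetic at a doubly exponentially small scale, as in [14]. Our simulation needs a tolerance that is positive and also guaranteed to be tiny. The convex inequalities $t_{j+1}\ge t_j^2$ give no such guarantee. The central step is to force *equality* in this recursion using links alone.

Section 2 fixes the model. In Section 3 we build the squaring network, and in Section 4 we use it to prove the main theorem. Section 5 derives the computational consequences, and Section 6 lists some open questions.

## 2. The MCLPIF and Networks of Cables

An instance consists of demand points $a_1,\dots,a_n\in\mathbb Q^d$ with rational weights $\omega_k$ and radii $R_k$, a rational link radius $r$, and a graph $\mathcal S$ on $\{1,\dots,p\}$. A solution is a choice of $X_1,\dots,X_p\in\mathbb R^d$ with $\|X_j-X_l\|\le r$ for every edge $jl$, in the Euclidean norm. It covers $a_k$ if $\|X_j-a_k\|\le R_k$ for some $j$. The decision problem asks whether a given total weight can be covered.

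This is formulation (NL) of [5] with the link variables fixed. As in that formulation, a facility may serve only as a relay. The graph $\mathcal S$ is part of the input.

We denote by CQF the problem of deciding whether given convex polynomials of degree at most two, with rational coefficients, are all nonpositive at some real point. In MCQF, some variables are also required to be binary.

**Lemma 1.** *The MCLPIF reduces in polynomial time to MCQF. For a fixed allocation of demand points to facilities, it reduces to CQF.*

*Proof.* Projection onto the convex hull of the demand points does not increase distances, so we may assume that all facilities lie in this hull. Let $M$ be its squared diameter. With binary allocation variables $z_{kj}$, impose
$$\|X_j-a_k\|^2\le R_k^2+M(1-z_{kj}),\qquad \sum_j z_{kj}\le 1,$$
together with the squared link constraints and the lower bound on $\sum\omega_kz_{kj}$. ∎

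A purely linear formulation of polynomial size is also proposed in [5]. It rests on Theorem 6 there, according to which an allocation is feasible as soon as each facility, taken separately, can cover its own points from within distance $r$ of the regions available to its neighbours. This condition is not sufficient, so that formulation does not conflict with our results.

**Example 2.** Let $\mathcal S$ be the path on four nodes, let $r=R_k=1$, and allocate $a_k=(2k,0)$ to facility $k$. The position $a_k$ meets the local condition for facility $k$. However, $\|a_4-a_1\|=6>3r+R_1+R_4$, so no solution covers all four points. The branch-and-cut methods of [5] test allocations with a conic program, and they reject this one.

From now on we identify the plane with $\mathbb C$, with inner product $\langle z,w\rangle=\operatorname{Re}z\bar w$. A *network* is a finite graph whose edges, called *cables*, have positive rational lengths. Some vertices, the *anchors*, have prescribed positions. The others are *free*, and each of them is connected to an anchor. A *placement* positions the free vertices so that the ends of each cable are no farther apart than its length. The cable is *taut* if equality holds.

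**Lemma 3** (cf. [8]). *Let $X$ be a placement in which all cables are taut. Suppose that the cables carry weights $c_{vw}>0$ with $\sum_w c_{vw}(X_w-X_v)=0$ at every free vertex $v$. Then $X$ is the only placement. If the free vertices induce a forest, it suffices that at each free vertex, separately, some combination of the vectors $X_w-X_v$ with positive coefficients vanishes.*

*Proof.* The energy $\sum c_{vw}|Y_v-Y_w|^2$ is a strictly convex function of the free positions, and it is stationary at $X$. Every placement has energy at most that of $X$, so it equals $X$. In a forest, the separate combinations can be rescaled one vertex at a time until they agree on shared cables. ∎

The simplest case is a *taut string*. If two anchors are at rational distance, we can force any point that divides their segment in a rational ratio.

## 3. An Exact Squaring Network

In this section the anchors depend on a real parameter $s$ near $0$. A *motion* is a map $z\mapsto c+\zeta z$ or $z\mapsto c+\zeta\bar z$ with $c,\zeta\in\mathbb Q(i)$ and $|\zeta|=1$.

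Let $\mathcal F$ be a set of functions of $s$. We say that $\mathcal F$ *forces* $F$, and write $\mathcal F\vdash F$, if there is a network, with lengths independent of $s$, such that:

- each anchor is a constant in $\mathbb Q(i)$ or the image of a member of $\mathcal F$ under a motion;
- for all small $|s|$ there is exactly one placement, and it puts a designated vertex at $F(s)$.

If $\mathcal F\vdash F$, then $\mathcal F$ forces every image of $F$ under a motion. The relation is therefore transitive, since an anchor can be replaced by the designated vertex of another network. We may scale both sides by a positive rational, or substitute for $s$ a continuous function vanishing at $0$. If $|F|$ is a rational constant, a taut string gives $F\vdash\rho F$ for every rational $0<\rho<1$.

We parametrize the unit circle by
$$u(x)=\frac{1+ix}{1-ix},$$
so that
$$u(-x)=\overline{u(x)},\qquad u(-1/x)=-u(x),\qquad u(x)u(y)=u\Big(\frac{x+y}{1-xy}\Big).$$
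All the constructions rest on one identity, which is checked by clearing denominators. If $y=\lambda x$ with $\lambda\ne-1$, then
$$u(x)-u(y)=\ell\,\big(u(x)u(y)-1\big),\qquad \ell=\frac{1-\lambda}{1+\lambda}.\tag{1}$$

### 3.1. Functions of degree one

Möbius maps will always be nonconstant and have rational coefficients. The *speed* of a Möbius map $M$ is $|(u\circ M)'(0)|$.

**Lemma 4.** *Let $x$ and $y$ be continuous real functions of $s$.*

(a) *If $|x(0)|<1$ and $\lambda$ is rational with $0<|\lambda|\le1$, then $u(x)\vdash u(\lambda x)$.*

(b) *If $y(0)=0$ and $M_2$ has smaller speed than $M_1$, then $u(M_1(y))\vdash u(M_2(y))$.*

*Proof.* (a) By reflection we may assume $0<\lambda<1$. Tie $w=u(\lambda x)$ to the anchors $0$, $u(x)+\ell$ and $u(-x)+1/\ell$. By (1), the three cable vectors are
$$-w,\qquad \ell\,u(x)w,\qquad u(-x)w/\ell .$$
Their lengths are rational constants. Since $u(x)+u(-x)$ is a positive real number for $|x|<1$, Lemma 3 applies.

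(b) After rotating both functions, we may assume $M_1(0)=M_2(0)=0$. Put $\xi=1/M_1(y)$. Then $1/M_2(y)=\alpha(\xi-B)$ for rationals $\alpha,B$ with $|\alpha|>1$.

Call an affine map $\psi$ *available* if $u(1/\xi)\vdash u(1/\psi(\xi))$ whenever $1/\xi$ is continuous and vanishes at $0$. Available maps can be composed, and by (a) they include $\xi\mapsto\alpha\xi$ for rational $|\alpha|\ge1$. This settles $B=0$, and it lets us assume $B>0$.

For rational $0<\lambda<1$, multiply by $u(\lambda)$, apply (a) with factor $\lambda$, and multiply by $u(-\lambda^2)$. The result is the available map
$$\psi(\xi)=\alpha_0\xi-\beta_0,\qquad \alpha_0=\frac{1+\lambda^4}{\lambda+\lambda^3}>1,\qquad \beta_0=\frac{1-\lambda^2}{1+\lambda^2}.$$
Its fixed point is $\xi_0=\lambda(1+\lambda)/(1-\lambda^3)$, and
$$\psi^j(\xi)=\alpha_0^j(\xi-B_j),\qquad B_j=\xi_0(1-\alpha_0^{-j}).$$
The numbers $B_j$ increase from $0$ towards $\xi_0$ in steps of at most $\beta_0$.

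As $\lambda\to1$, we have $\xi_0\to\infty$ and $\beta_0\to0$. Hence the least $j$ with $B_j\ge B$ satisfies $B_j\to B$ and $\alpha_0^j\to1$. The map
$$\xi\mapsto\psi^j(B_j\xi/B)=\alpha_0^j(B_j/B)(\xi-B)$$
is available, and its slope is less than $|\alpha|$ when $\lambda$ is near $1$. One more application of (a) finishes the proof. ∎

### 3.2. Functions of degree two

Let $U$ be a function of modulus one. A *crank carrying $U$* is a free vertex with intended position $c+\zeta U(s)$, tied by a unit cable to the constant anchor $c$. Here $c,\zeta\in\mathbb Q(i)$ and $|\zeta|=1$. We write $U\sim U'$ if $U'/U$ is such a constant $\zeta$; the same crank then carries both functions.

The *direction* of a cable at a crank is its outgoing unit vector divided by $\zeta U$. Thus the cable to $c$ has direction $-1$.

Suppose that $y=\lambda x$ with $\lambda$ rational and $|\lambda|<1$, so that $\ell>0$. Identity (1) provides two kinds of cable that are taut for all $s$.

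- **Antiparallelogram.** The cranks at $u(x)$ and $u(y)-\ell$ stay at distance $\ell$. The cable between them has direction $-u(y)$ at the first and $u(x)$ at the second.
- **Kite.** The crank at $u(x)u(y)$ stays at distance $1/\ell$ from the anchor $1+u(x)/\ell$. The cable has direction $u(-x)$ at the crank.

Orientation-preserving motions do not change directions. We can therefore lay out any path of cranks joined by antiparallelograms, one crank at a time, and attach kites to its ends. If the directions at each crank positively span the plane at $s=0$, they do so for small $|s|$, and Lemma 3 forces all the cranks. We will use the following test:
$$-1,\ u(\alpha),\ -u(\beta)\ \text{ positively span the plane if } 0<\alpha/\beta<1.\tag{2}$$
It holds because $u(\alpha)$ then lies strictly inside the short arc from $1$ to $u(\beta)$.

Let $\mathcal U$ be the set of all functions $u(M(s))$ with $M$ a Möbius map, and put $f(x)=2x/(1+x^2)$. The set $\mathcal U$ is preserved when $s$ is replaced by a Möbius function of $s$ vanishing at $0$.

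**Lemma 5.**

(a) *For every $U\in\mathcal U$ we have $\mathcal U\vdash\frac35U^2$.*

(b) *For every rational $\rho>0$ there is a Möbius map $M_\rho$ with $\mathcal U\vdash\rho\,u(M_\rho(f(s)))$.*

*Proof.* (a) By a rotation and a substitution, we may assume $U=u(s)$. For each $\tau=\pm\frac14$, put
$$T=\frac{s+\tau}{1-\tau s},\qquad x=\frac{2T}{1-T^2},$$
so that $u(x)\sim U^2$. Take a crank carrying $u(2T)u(T/2)=u(\frac54x)$, with its kite, for which $\ell=\frac35$. Join both of these cranks by antiparallelograms to one middle crank carrying $\bar U^2\sim u(-x)$.

At $s=0$ we have $x=\pm\frac8{15}$. The directions at the outer cranks are $-1$, $u(\mp\frac12)$ and $-u(\mp\frac8{15})$, which satisfy (2). At the middle crank they are $-1$ and $u(\pm\frac23)=(5\pm12i)/13$, which also positively span the plane. The moving anchors travel on circles of radius $\frac53$. Scaling by $\frac35$ and reflecting gives (a).

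(b) Choose a rational $\lambda>1$ so close to $1$ that
$$\ell:=\frac{\lambda^2+1}{\lambda^2-1}\ge\rho,\qquad \lambda\nu<\frac5{12},\qquad\text{where }\nu=\frac{\lambda-1/\lambda}2 .$$
For a rational $0<\tau<1$, put $T=(s+\tau)/(1+\tau s)$ and $\eta=f(\tau)$. The first crank has a kite and carries
$$V=u(\lambda T)\,u(-T/\lambda)=u(\nu f(T))=u\Big(\nu\,\frac{f(s)+\eta}{1+\eta f(s)}\Big).$$
Note that $u(x)=Z/\bar Z$ for every nonzero real multiple $Z$ of $1+ix$. Writing $f$ for $f(s)$, we have
$$(\nu+i\eta)\big(1+\eta f+i\nu(f+\eta)\big)=\nu(1-\eta^2)+i\big(\eta(1+\nu^2)+(\eta^2+\nu^2)f\big).$$
Hence $V\sim u(B(1+g))$, where
$$B=\frac{\eta(1+\nu^2)}{\nu(1-\eta^2)},\qquad g=\frac{\eta^2+\nu^2}{\eta(1+\nu^2)}\,f(s).$$
As $\tau$ runs from $0$ to $1$, $B$ runs from $0$ to $\infty$. Fix $\tau$ with $\frac5{12}<B<\frac23$. Then $\tau\le\eta\le\nu B<\nu$, so $\lambda\tau<\frac5{12}$.

Join the first crank by an antiparallelogram to a second one, carrying $W=u(-\frac5{12}(1+g))$. The identity
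$$(2+3i)\big(12-5i(1+g)\big)=3(13+5g)+2i(13-5g)$$
shows that
$$W\sim u(x),\qquad x=\frac23\cdot\frac{13-5g}{13+5g}.$$

Now take another copy of these two cranks, with $s$ replaced by $-s$. This changes the sign of $g$, so the second crank of the copy carries $u(4/(9x))\sim u(-\frac94x)$. Join it to the crank carrying $u(x)$ by an antiparallelogram. At $s=0$, this cable has direction $-u(\frac23)=u(-\frac32)$ at both ends.

We have built a path of four cranks. At $s=0$ the directions are

- $-1,\ u(-\lambda\tau),\ -u(-\frac5{12})$ at each outer crank;
- $-1,\ u(B),\ -u(\frac23)$ at each inner crank.

Both triples satisfy (2). The moving anchors travel on circles of radius $1/\ell$, so scaling by $\ell$ gives $\mathcal U\vdash\ell W$, and hence $\mathcal U\vdash\rho W$. ∎

### 3.3. Squaring

The functions obtained so far have nonzero derivative at $0$. We now combine them into one with a critical point. The arbitrary factor $\rho$ will let us iterate without using exponentially long cables.

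**Theorem 6.** *For every rational $\rho>0$ there is a rational $0<\gamma\le1$ such that $u(s)\vdash\rho\,u(\gamma s^2)$.*

*Proof.* Let $1<\kappa<\mu<2$ be rationals, to be chosen below. Put
$$\chi=\frac{1+s}{1-s},\qquad(\lambda_0,\lambda_1,\lambda_2,\lambda_3)=\Big(-2,\ \frac12,\ \frac{\mu^2}2,\ -\frac2{\kappa^2}\Big),\qquad u_k=u(\lambda_k\chi).$$
By (1), $u_j-u_k=\ell_{jk}(u_ju_k-1)$ with $\ell_{jk}=(\lambda_j-\lambda_k)/(\lambda_j+\lambda_k)$, for $j=0,1$.

Tie the point $Y=u_1-u_0=-\frac53(u_0u_1-1)$ to the three points
$$Z_k=u_1-u_k+\ell_{0k},\qquad k=1,2,3.$$
We have $Z_k-Y=\ell_{0k}u_0u_k$, and $\ell_{0k}>0$ because $|\lambda_k|<2$. At $s=0$, the point $-u_3=u(\kappa^2/2)$ lies strictly inside the short arc between $u_1$ and $u_2$. So the three cable vectors positively span the plane, and $\{Z_1,Z_2,Z_3\}\vdash Y$.

The point $Z_1$ is constant. For $k=2,3$, the function $Z_k$ is the image of $|\ell_{1k}|u_1u_k$ under a motion. We show that $\mathcal U$ forces $\rho Z_2$ and $\rho Z_3$.

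*The point $Z_2$.* Choose $\mu$ so close to $1$ that $\rho|\ell_{12}|=\rho(\mu^2-1)/(\mu^2+1)\le\frac35$. With $w=\mu\chi/2$ and $x=(w^2-1)/(2w)$, we have
$$u(w)^2=-u(x),\qquad u_1u_2=-u\Big(\frac{2x}{\mu+1/\mu}\Big),\qquad |x(0)|<\frac34 .$$
Lemmas 5(a) and 4(a) give $\mathcal U\vdash\frac35u_1u_2$, and hence $\mathcal U\vdash\rho Z_2$.

*The point $Z_3$.* Put $v=(\chi-\kappa)/(\chi+\kappa)$, and let $v_0\ne0$ be its value at $s=0$. Then
$$u_1u_3=u\Big(\Big(\frac\kappa4-\frac1\kappa\Big)\frac{1-v^2}{1+v^2}\Big).$$
The Möbius function $s'=(v-v_0)/(v+v_0)$ of $s$ vanishes at $0$. With $y=f(s')$ we have $v^2=v_0^2(1+y)/(1-y)$. Thus $u_1u_3=u(M(y))$ for a Möbius map $M$ of speed $O(v_0^2)$, which tends to $0$ as $\kappa\to1$.

Choose $\kappa$ so close to $1$ that this speed is smaller than that of $M_{2\rho}$, and that $|\ell_{13}|=(4+\kappa^2)/(4-\kappa^2)\le2$. Lemma 5(b), with $s'$ in place of $s$, and Lemma 4(b) give $\mathcal U\vdash2\rho\,u_1u_3$. Hence $\mathcal U\vdash\rho Z_3$.

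It follows that $\mathcal U$ forces $\rho Y$, and therefore
$$\mathcal U\vdash\rho\,u_0u_1=\rho\,u\Big(-\frac34\cdot\frac{1-s^2}{1+s^2}\Big).$$
By Lemma 4(b) with $y=s^2$, it forces $\rho\,u(\gamma_0s^2)$ for a small rational $\gamma_0>0$. The network uses only finitely many members of $\mathcal U$. After substituting $\varepsilon s$ for $s$, with $\varepsilon$ small and rational, all of them are forced by $u(s)$, again by Lemma 4(b). Take $\gamma=\gamma_0\varepsilon^2$. ∎

**Corollary 7.** *There are an integer $D\ge1$ and a rational $0<\theta\le\frac12$ with the following property. Given $N$, put $t=\theta^{2^N}$. In time polynomial in $N$ one can build a network such that:*

- *it has $O(N^3)$ cables, with bounded lengths in $\frac1D\mathbb Z$;*
- *its anchors lie in $\frac1D\mathbb Z[i]$ and have modulus $O(N)$;*
- *it has a unique placement, which is rational and has all cables taut;*
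- *for all $c\in\mathbb Z[i]$ with $|c|\le N$, $\zeta\in\{\pm1,\pm i\}$ and $1\le k\le55$, some vertex lies at*
$$c+\frac{\zeta t^k}{1-it^k/2}=c+\zeta t^k+O(t^{2k}).\tag{3}$$

*Proof.* We first limit the rotations that are needed. Let $|U|=1$. From the four points $\pm3U$ and $\pm3iU$, taut strings force $\pm2U$ and $\pm\frac83iU$. Strings of length $\frac{10}3$ then force the midpoints $(\pm1\pm\frac43i)U$. These are the corners of a rectangle, and strings parallel to its sides force $\zeta U$ for any given $\zeta\in\mathbb Q(i)$ with $|\zeta|=1$.

Combine this with Theorem 6 for $\rho=3$, and with Lemma 4(a). We obtain fixed networks $\mathcal G$ and $\mathcal G'$ that force $3u(\gamma s^2)$ and $u(\gamma s/2)$, respectively, for $|s|\le s^*$, and whose moving anchors have the form $c+3i^lu(\pm s)$. Let $C$ bound the moduli of these constants $c$ and of the constant anchors.

Choose a rational $\theta\le\min(\frac12,\gamma s^*)$. For each $k$, put $s_j=\theta^{k2^j}/\gamma$, so that $s_j\le s^*$ and $s_{j+1}=\gamma s_j^2$. Let $D$ be a common denominator of the data of $\mathcal G$ and $\mathcal G'$ and of the $55$ initial values $u(s_0)$.

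Level $j$ consists of the points
$$c+3i^lu(\pm s_j),\qquad c\in\tfrac1D\mathbb Z[i],\quad |c|\le N+1+C(N+1-j).$$
The points of level $0$ are anchors. Each point of level $j+1$ is forced from level $j$ by a copy of $\mathcal G$, moved by a symmetry of the lattice $\frac1D\mathbb Z[i]$. Finally, copies of $\mathcal G'$ force the points $c-i\zeta(u(t^k/2)-1)$ from level $N$, and these are the points (3). Each level has $O(N^2)$ points. All cables are taut by construction, and all positions are values of rational functions over $\mathbb Q(i)$ at the rationals $s_j$. ∎

## 4. An MCLPIF Formulation for Convex Quadratic Systems

In this section we encode a system with $q$ binary variables by very small displacements of the facilities. All constants hidden in $O(\cdot)$ are absolute.

### 4.1. Normal form

By symmetric Gaussian elimination, each convex quadratic is an affine form plus a positive rational combination of squares of rational affine forms. Introduce a variable for each form and an upper bound for each square. Then clear denominators and expand the coefficients in binary. A binary variable $\xi$ is described by $0\le\xi\le1$ together with "$-\xi\ge0$ or $\xi-1\ge0$".

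In polynomial time we obtain an equivalent system in $m\ge q$ real variables. Its constraints have the forms
$$\xi_j=1,\qquad \xi_j+\xi_k=\xi_l,\qquad \xi_j^2\le\xi_k,\tag{4}$$
together with $q$ *alternatives* "$\xi_j\ge0$ or $\xi_k\ge0$". Nonnegativity is a case of the third form.

**Lemma 8.** *There is an absolute constant $C_0$ such that the following holds for $0<t\le2^{-2^{C_0m}}$. If the system is feasible, it has a solution with all $|\xi_j|\le1/t$. If some point satisfies all constraints and alternatives up to an error $\sqrt t$, then the system is feasible.*

*Proof.* Fix one inequality from each alternative. We use two known facts.

- A system of convex quadratic inequalities that can be satisfied up to every positive error is feasible [12, Theorem 1].
- Let a subset of $\mathbb R$ be defined with $m$ existential quantifiers by polynomials of degree at most two with bounded integer coefficients. Then it is also defined by sign conditions on integer polynomials whose coefficients have $2^{O(m)}$ bits [3, Theorem 14.16]. By Cauchy's bound, its nonzero endpoints have modulus between $2^{-2^{O(m)}}$ and $2^{2^{O(m)}}$.

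For the first claim, apply the second fact to the set of squared norms of solutions. For the second claim, apply it to the set of attainable errors. If the system is infeasible, this set has a positive infimum by the first fact. ∎

Fix $N=C_1m$ for a sufficiently large constant $C_1$, and let $t=\theta^{2^N}$. We include the network of Corollary 7, so that all the points (3) can be used as anchors.

Put $K=t^{-3}$. Replace each constraint $\xi_j^2\le\xi_k$ by two *disc constraints*, with a new variable $w$:
$$\begin{aligned}(K-w)^2+\xi_j^2&\le K^2+t,\\ (2K^2+w)^2+(K-\xi_k)^2&\le4K^4+K^2+2Kt.\end{aligned}\tag{5}$$
After expansion they read
$$\xi_j^2+w^2\le2Kw+t,\qquad 2K(2Kw-\xi_k)+w^2+\xi_k^2\le2Kt .$$
If $\xi_j^2\le\xi_k\le1/t$, both hold with $w=\xi_k/(2K)$. Conversely, if both hold up to $O(t)$, then $\xi_j^2\le\xi_k+O(t)$.

### 4.2. Sliders

Each new vertex has a *base point* in $\mathbb Z[i]$. Its *displacement* $\delta$ is its position minus its base point, and its *value* is $\operatorname{Re}\delta$. Different vertices may share a base point. Let $b$ be the vector from the base of $v$ to the base of $w$. A cable of length $|b|$ between them imposes
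$$2\langle\delta_w-\delta_v,b\rangle+|\delta_w-\delta_v|^2\le0.\tag{6}$$

We work at two scales, $(\Delta,\sigma)=(t^{14},t^{27})$ and $(\Delta,\sigma)=(t^{28},t^{55})$. In both cases $\Delta^2=t\sigma$.

A *slider* at $P$ is a vertex with base $P$, tied by unit cables to the two points $P\pm i(1-\sigma)+O(\sigma^2)$ supplied by (3). These cables impose
$$|\delta|^2+2(1-\sigma)|\operatorname{Im}\delta|\le2\sigma+O(\sigma^2).$$
Hence $\operatorname{Im}\delta=O(\sigma)$ and $\delta=O(\sqrt\sigma)$ in every placement. On the other hand, every displacement $x+O(\Delta^2)$ with real $x=O(\Delta)$ is allowed.

**Lemma 9.** *Let $A$ be a fixed linear form with integer coefficients. There is a network of constant size with integer lengths, attached to vertices $v_j$ with base $0$, that has the following properties.*

(a) *In every placement with all $\operatorname{Im}\delta_j=O(\sigma)$, we have $A(\operatorname{Re}\delta)\ge-O(\sigma)$.*

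(b) *If $\delta_j=x_j+O(\Delta^2)$, where the $x_j=O(\Delta)$ are real and $A(x)\ge0$, then these displacements extend to a placement.*

*Proof.* We first average two values. Tie $v_1$ to a slider at $4+3i$ and $v_2$ to a slider at $4-3i$. Tie both sliders to a free vertex at $8$, and tie that vertex to a slider at $9$. The last cable has length $1$ and the others have length $5$.

Drop the quadratic terms in (6). The sliders at $4\pm3i$ have values at most those of $v_1$ and $v_2$, up to $O(\sigma)$. Adding the inequalities of their cables to the vertex at $8$ cancels its vertical displacement. So this vertex, and hence the slider at $9$, has value at most the average of the two inputs plus $O(\sigma)$.

Conversely, take inputs as in (b) and put $\bar x=(x_1+x_2)/2$. Give the four new vertices the displacements
$$x_1-C\Delta^2,\qquad x_2-C\Delta^2,\qquad \bar x+\tfrac23i(x_2-x_1)-2C\Delta^2,\qquad \bar x-3C\Delta^2 .$$
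In each instance of (6), the terms linear in the $x_j$ cancel. For a large constant $C$, the shifts dominate the remaining terms, which are $O(\Delta^2)$.

Average two pairs of inputs in this way. Then average the two results with a translate of the same construction, which ends in a slider at $18$. Tie this slider by a unit cable to the point $19-\sigma+O(\sigma^2)$. This proves the lemma for $A=x_1+x_2+x_3+x_4$, and the mirror image in the imaginary axis proves it for $-A$.

Inputs may be repeated, or be the anchor $0$. So we can impose the equations $x+y=0$ and $x+y+z=0$ and the inequality $x\ge0$. A bounded number of these, with auxiliary sliders at $0$, expresses $A\ge0$ for any fixed $A$. ∎

We use Lemma 9 in two layers. The *first layer* is as described, at scale $(t^{14},t^{27})$. The *second layer* has scale $(t^{28},t^{55})$ and is moved by $z\mapsto iz-i$. Its inputs have base $-i$, and their values are their vertical displacements. In both layers, the points (3) provide inputs with the constant values $t^k\le\Delta$, $k\le55$, up to an error $O(\Delta^2)$.

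To pass from one layer to the other, take a first-layer slider at $0$, with displacement $x+iy$. Tie it by unit cables to the anchor $i$ and to a second-layer slider at $-i$, with displacement $x'+iy'$. By (6), $2y\ge x^2$ and $2(y'-y)\ge(x-x')^2$. Since $x'=O(t^{55})$, this gives
$$y'\ge x^2-O(t^{55}).\tag{7}$$
Conversely, for $x=O(t^{14})$, both cables are satisfied by
$$y=1-\sqrt{1-x^2}=O(t^{28}),\qquad x'=0,\qquad y'=2y=x^2+O(t^{56}).\tag{8}$$

The network of the system is assembled as follows.

1. Each variable $\xi$, including the variables $w$, is represented by a first-layer slider at $0$ with value $t^{20}\xi$. The linear equations in (4), multiplied by $t^{20}$, are imposed by Lemma 9.
2. Write each disc constraint in (5) as $A_1^2+A_2^2\le E$. Take two new first-layer sliders at $0$, and use Lemma 9 to equate their values with $t^{20}A_1$ and $t^{20}A_2$. Connect them as above to second-layer sliders with values $y_1',y_2'$, and impose $y_1'+y_2'\le t^{40}E$.
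3. For the $e$-th alternative, tie the slider of each of its two variables to a new first-layer slider at $(4+3i)e$, by a cable of length $5e$. These two new sliders are the *switches* of the alternative.

The constants required are $t^{14},t^{17},t^{20}$ in the first layer and $t^{28},t^{34},t^{38},t^{41}$ in the second.

**Lemma 10.** *If the system is feasible, there is a placement in which every alternative has a switch with real nonnegative displacement. If there is a placement in which every alternative has a switch with nonnegative value, then the system is feasible.*

*Proof.* Take a solution with $|\xi_j|\le1/t$ and extend it to (5). Give each variable slider, and each switch tied to it, the real displacement $t^{20}\xi$. Place the sliders of step 2 by (8), with $x=t^{20}A_j$. All values are $O(t^{14})$ in the first layer and $O(t^{28})$ in the second, so Lemma 9(b) completes the placement.

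Conversely, given a placement, define each variable as $t^{-20}$ times the value of its slider. By Lemma 9(a) the linear equations hold up to $O(t^7)$, and by (6) so do the alternatives.

For a disc constraint, let $x_1,x_2$ be the values of its two first-layer sliders. Lemma 9(a) and (7) give
$$x_1^2+x_2^2\le t^{40}E+O(t^{55})=O(t^{28}),\qquad t^{20}A_j=x_j+O(t^{27}).$$
Hence $t^{40}(A_1^2+A_2^2)\le t^{40}E+O(t^{41})$. So (5), and therefore (4), holds up to $O(t)\le\sqrt t$, and Lemma 8 applies. ∎

### 4.3. The demand points

It remains to replace the anchors by demand points. We must take into account that any facility may cover any point.

The *frame* of size $M$ is a graph with unit links and the following nominal position. It contains a cycle running along the triangle
$$P_1=-10M-iM,\qquad P_2=18M-iM,\qquad P_3=23iM,$$
whose sides have lengths $26M$, $28M$ and $30M$. A horizontal path of length $14M$ joins the midpoints of the two slanted sides. Vertical paths of length $12M$ join this path to the base of the triangle, at the abscissae $-M,\dots,M$.

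If the three corners are in place, taut strings force the whole frame. It then has a vertex at every integer point of $[-M,M]^2$.

**Lemma 11.** *Let $H$ be a connected graph with $h$ vertices that contains the frame, and let all radii be $1$. One can attach three paths of length $O(h)$ to $H$, and choose $a_1,a_2,a_3\in\mathbb Z[i]$ of modulus $O(h)$, so that the following holds. A solution for $H$ extends to one covering $a_1,a_2,a_3$ if and only if the frame is in its nominal position. The extension is then unique, and the three paths avoid the open first quadrant.*

*Proof.* Let $d_1=-12-9i$, $d_2=12-5i$ and $d_3=14i$. These vectors sum to zero, have lengths $15$, $13$ and $14$, and are more than $22$ apart. Put $\Lambda=85h$ and $a_k=P_k+\Lambda d_k$. Attach to the $k$-th corner a path with $\Lambda|d_k|-1$ links. Note that $|P_k|<h$.

Suppose that all three points are covered. Two facilities in the union of $H$ and a single path are at most $15\Lambda+h$ apart, whereas
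$$|a_k-a_l|>22\Lambda-2h>15\Lambda+h+2 .$$
So there is a permutation $\pi$ such that $a_k$ is covered from path $\pi(k)$.

Let $X$ be the position of any vertex of $H$. Then $|a_k-X|\le\Lambda|d_{\pi(k)}|+h$, and
$$\Lambda\sum_k|d_k|^2-42h\le\sum_k\langle a_k-X,d_k\rangle\le\Lambda\sum_k|d_k||d_{\pi(k)}|+42h .$$
Thus $\sum_k(|d_k|-|d_{\pi(k)}|)^2\le168h/\Lambda<2$, so $\pi$ is the identity.

The $k$-th corner is therefore within distance $\Lambda|d_k|$ of $a_k$. Regard these three constraints and the three sides of the triangle as cables. In the nominal position all six are taut. The forces $4d_k$ at the corners are balanced by tensions $33$, $39$ and $25$ in the sides $P_1P_2$, $P_1P_3$ and $P_2P_3$. By Lemma 3, the corners are in place.

Once they are, the $k$-th path covers $a_k$ exactly when it is stretched along the segment from $P_k$ to $a_k$. These segments avoid the open first quadrant. ∎

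Putting the pieces together, we obtain the main result.

**Theorem 12.** *Given a system of rational convex quadratic inequalities with $q\ge0$ binary variables, one can construct in polynomial time a planar instance of the MCLPIF such that:*

- *it has $q+3$ demand points, with integer coordinates of polynomial magnitude;*
- *its graph is connected, and $\omega_k=R_k=r=1$ for all $k$;*
- *all demand points can be covered if and only if the system is feasible.*

*Proof.* Scale the network of Lemma 10, including the part from Corollary 7, by $D$. Its lengths and its anchors become integral and of polynomial magnitude. Take a frame whose square $[-M,M]^2$ contains all the anchors, and identify each anchor with the frame vertex at its position. Replace each cable of length $\ell$ by a path with $\ell$ links, discarding repeated edges. Call the resulting graph $H_0$, and let $h_0$ be its number of vertices.

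Put $L=h_0+4Dq+2$. For $1\le e\le q$, add the demand point $a_{3+e}=L+3Dei$. It lies at distance $L_e=L-4De$ directly to the right of the base of the switches of the $e$-th alternative. Attach a path with $L_e-1$ links to each of these two switches. Finally, apply Lemma 11 to the graph obtained.

The points $a_1,a_2,a_3$ can be covered exactly when the frame is in its nominal position. In that case the positions of $H_0$ give a placement of the network, and every placement arises in this way. We check which facilities can then cover $a_{3+e}$.

- The three paths of Lemma 11 cannot, since they avoid the open first quadrant.
- The vertices of $H_0$ cannot, since they lie within distance $h_0$ of the origin.
- The paths of another alternative $e'$ cannot. The base of their switches is at distance at least $(L_{e'}^2+9)^{1/2}>L_{e'}+1/L$ from $a_{3+e}$, while a switch moves by only $O(t^{13})$. This is less than $1/L$, because $L$ is polynomial in $N$.

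Hence $a_{3+e}$ can be covered exactly when one of its own switches is within distance $L_e$ of it. This condition implies that the switch has nonnegative value, and it holds whenever the displacement of the switch is real and nonnegative. Lemma 10 finishes the proof. ∎

## 5. Computational Consequences

We first classify the problem according to the number of demand points.

**Corollary 13.** *In every dimension $d\ge2$:*

(a) *the MCLPIF is polynomial-time many-one equivalent to MCQF;*

(b) *for each fixed $n\ge3$, it is polynomial-time Turing equivalent to CQF;*

(c) *for $n\le2$, it is solvable in polynomial time;*

(d) *it belongs to NP if and only if CQF does.*

*Proof.* A planar instance keeps its optimal value in $\mathbb R^d$, by orthogonal projection. So (a) follows from Lemma 1 and Theorem 12.

For (b), there are only $(p+1)^n$ allocations to test. In the other direction, use Theorem 12 with $q=0$, repeating a demand point if $n>3$.

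For (c), two points can both be covered exactly when $\mathcal S$ is disconnected or $\|a_1-a_2\|\le R_1+R_2+r\operatorname{diam}\mathcal S$. For sufficiency in the connected case, place the facilities on the segment $a_1a_2$ according to their graph distance from one end of a diameter.

For (d), one direction follows from Theorem 12. For the other, guess the allocation and use Lemma 1. ∎

PosSLP asks whether a circuit with input $1$ and gates $+,-,\times$ outputs a positive integer. Comparing a sum of square roots with an integer is Turing reducible to it [2]. To our knowledge, neither problem is known to be in NP. Both lie in the counting hierarchy [2], and a recent preprint [13] extends this bound to the existential theory of the reals, and hence to the MCLPIF. The reduction from PosSLP in [16] uses semidefinite constraints, so we include one that uses only convex quadratic inequalities.

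**Corollary 14.** *The planar MCLPIF with three demand points is PosSLP-hard. If a polynomial-time algorithm turns every planar instance into a rational mixed-integer linear program with the same optimal value, then CQF, PosSLP and the sum of square roots problem are in NP.*

*Proof.* Let $\phi(x)=x^2/(1+x^2)$. We first encode any circuit made of rational affine gates and $\phi$-gates by a CQF system with a unique solution.

Consider a gate $\phi(x)$, where $x$ is an affine form in the earlier variables. Introduce variables $\alpha,\beta$ and put
$$G=\alpha^2+\beta^2-\beta,\qquad E_1=\beta-x\alpha,\qquad E_2=\alpha+x\beta-x .$$
Let $Q$ be the sum of the polynomials $G$ of the earlier gates, and let $c$ be the squared norm of the linear part of $x$. Then $cQ-x^2$ is convex. Completing the square shows that the four constraints
$$G\pm2E_k+cQ\le0,\qquad k=1,2,$$
are convex.

By induction, the earlier variables are determined and $Q=0$. The point $(\alpha,\beta)=(x,x^2)/(1+x^2)$ gives $G=E_1=E_2=0$. At distance $\varrho>0$ from it we have $G\ge-\varrho$ and $\max_k|E_k|\ge\varrho/\sqrt2$, so some constraint fails. Thus $\beta=\phi(x)$ is forced.

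Splitting each gate into a positive and a negative part reduces PosSLP to deciding $A>B$ for two circuits over $+$ and $\times$ [16]. Replacing them by $2A$ and $2B+1$, we may assume $A\ne B$. If there are $g$ gates in total, then $|\log(A/B)|\ge2^{-2^g}$.

Compute $\varepsilon\le2^{-2^{g+3}}$ by applying $\phi$ to $\frac12$ a total of $g+3$ times. Define
$$x*y=\frac{\phi(x+y)-\phi(x-y)}4=\frac{xy}{(1+(x+y)^2)(1+(x-y)^2)} .$$
On $(0,\varepsilon]$, this approximates $xy$ with logarithmic error at most $4\varepsilon^2$.

Represent each number by a pair whose ratio approximates it, starting with $(\varepsilon,\varepsilon)$ for $1$. Use $(x*x',\,y*y')$ for the product of $(x,y)$ and $(x',y')$, and $(x*y'+x'*y,\;y*y')$ for their sum. All entries stay in $(0,\varepsilon]$. Each gate at most doubles the largest logarithmic error and adds $8\varepsilon^2$ to it.

Let $(x,y)$ and $(x',y')$ represent $A$ and $B$. Then $(x*y')/(x'*y)$ approximates $A/B$ with logarithmic error at most $2^{g+5}\varepsilon^2<2^{-2^g}$. So $A>B$ exactly when $x*y'\ge x'*y$, which is one more linear constraint. Theorem 12 now gives the first claim.

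For the second claim, mixed-integer linear feasibility is in NP, so CQF and PosSLP would be too. PosSLP reduces to its own complement, so it would lie in $\mathrm{NP}\cap\mathrm{coNP}$, which is closed under Turing reductions. ∎

The last consequence needs no complexity assumption.

**Corollary 15.** *For infinitely many $p$ there are planar instances with $p$ facilities, three demand points with integer coordinates $O(p)$, and unit weights and radii, of each of the following kinds.*

(a) *The optimal positions are unique and rational, and one coordinate has a denominator with $2^{\Omega(p^{1/3})}$ bits.*

(b) *The optimal value changes when $r$ is increased by $2^{-2^{\Omega(p^{1/3})}}$.*

*Proof.* Convert the network of Corollary 7 alone into an instance, as in the proof of Theorem 12. The frame has size $M=O(N)$, so $p=O(N^3)$. All links are taut, so the solution covering the three points is unique and rational. Before scaling, one vertex lies at $t/(1-it/2)$, whose real part is positive and less than $t\le2^{-2^N}$. This gives (a).

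For (b), also tie this vertex to the anchor $-1$ by a unit cable. Their distance lies in $(1,1+t]$. So the three points cannot all be covered when $r=1$, but they can when $r=1+t$. ∎

## 6. Conclusions

We have shown that the convex quadratic formulation of the MCLPIF is no more general than the problem itself. The allocation of the demand accounts for the binary variables, and the links account for arbitrary convex quadratic constraints, already in the plane and with unit radii. An efficient exact linearization would therefore settle an open question in numerical complexity, even if auxiliary variables are allowed. Moreover, a feasibility test whose tolerance has polynomially many digits can lead to a wrong optimal value.

Our reduction designs the graph, so it gives no lower bound for the six particular structures studied in [5]. It would be interesting to know whether the problem is in NP for the line, the cycle or the complete graph. For rational polyhedral norms the problem is in NP for every graph, by linear programming. The remaining $\ell_\tau$-norms are open, since identity (1) is specific to the circle. We also do not know whether interconnected facilities can simulate general second-order cone constraints.
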